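\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpartir}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CCo}{\ensuremath{\mathrm{CC}_\omega}}
\newcommand{\CICm}{\ensuremath{\mathrm{CIC}^-}}
\newcommand{\U}{\square}
\newcommand{\N}{\mathbb{N}}
\newcommand{\infers}{\mathrel{\triangleright}}
\newcommand{\checks}{\mathrel{\triangleleft}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\pent}{\operatorname{pent}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\view}{\operatorname{view}}

\title{One Tower per Universe:\\ The Complexity of Typing for Predicative\\ Type Theory without Recursion}
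\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of type checking for two predicative type theories. The first is the calculus \CCo{} of dependent products and universes. The second, \CICm{}, adds cumulativity, dependent sums, identity types and natural numbers, with dependent case analysis into every universe but no recursion. For judgements that only mention the first $n \geq 1$ universes, the problem is complete, under elementary reductions, for the time bound obtained by composing the tower function $n+1$ times. For the whole hierarchy it is complete for pentation, and so is primitive recursive. The main obstacle is large elimination, which prevents normalising one universe after the other. We get around it by bounding views in the runs of an abstract machine that evaluates types as well as terms. It follows that no closed type of \CICm{} has the iteration principle of the natural numbers, even up to propositional equality.
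\end{abstract}

\section{Introduction}

Decidability of typing for a dependent type theory is usually proved in two steps. The first replaces the typing rules by syntax-directed ones, in which computation happens only at designated places. Lennon-Bertrand \cite{LB21} carries this out for the predicative calculus \CCo{} and for the Calculus of Inductive Constructions (CIC). His bidirectional rules are complete, and they compute only to expose the head of a type or to compare two types. The second step shows that these computations terminate. It generally relies on a reducibility argument, which says little about how hard the problem is.

Precise information is available on either side of these systems. Conversion in the simply typed $\lambda$-calculus costs a tower of exponentials \cite{Statman79,Nguyen23}, and stratified polymorphism represents exactly the functions of the Grzegorczyk class $\mathcal{E}^4$ \cite{Leivant91}. At the other end, universes combined with recursion on natural numbers reach the proof-theoretic ordinal $\Gamma_0$ \cite{Feferman82}, far beyond primitive recursion. This leaves the question of what dependent types and universes cost by themselves. Without dependency, one can normalise the highest level first, after which the next one is essentially simply typed. Large elimination defeats this plan. A number in the lowest universe may decide which function is called in the highest, and computing that number may involve every universe again.

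We answer the question for \CCo{} and for a system \CICm{} that has cumulativity and the three inductive types presented in \cite{LB21}: dependent sums, identity types and natural numbers. All three can be eliminated dependently into any universe, but the eliminator of the natural numbers has no induction hypothesis. In both systems, type checking with the first $n\geq 1$ universes is complete for time $\tow^{n+1}$, the $(n+1)$-fold composite of the tower function, up to an elementary change of argument. With all universes it is complete for pentation. Thus each universe costs exactly one tower, while cumulativity and large elimination do not change the complexity class. We know of no earlier primitive recursive bound for a theory with a hierarchy of universes and large elimination.

The upper bound comes from a new proof of weak normalisation. Instead of reordering a computation by levels, we leave it as it is and measure the part of it that is visible above each level. The visible part above level $j$ bounds the height of the types at level $j$, and these heights in turn bound the visible part at level $j$. The bound also has a logical consequence: however many universes are used, no encoding in \CICm{} recovers the natural numbers with iteration.

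\subparagraph{Outline}
Section~\ref{sec:cc} presents \CCo{} and proves the lower bounds, which already hold there. Section~\ref{sec:cic} introduces \CICm{} and isolates the consequence of predicativity that we need. Section~\ref{sec:bound} contains the normalisation bound. Section~\ref{sec:typing} applies it to bidirectional typing and to definability, and Section~\ref{sec:related} discusses earlier work.

\section{Warming up with \CCo{}}
\label{sec:cc}

\subsection{The problem}

Terms of \CCo{} are given by
\[ t ::= x \mid \U_i \mid \Pi x:t.\,t \mid \lambda x:t.\,t \mid t\;t \qquad (i \geq 0). \]
We write $\to^*$ for $\beta$-reduction and $\equiv$ for conversion. Figure~\ref{fig:cc} recalls the rules of \cite{LB21} for inference $\infers$, checking $\checks$, and constrained inference $\infers_h$, which infers a type with a prescribed head $h$. The undirected judgement $\Gamma \vdash t : T$ is obtained by reading all three as ``$:$'' in the first five rules, asking contexts to be well-formed, and replacing the last two rules by the usual conversion rule.

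\begin{figure}[ht]
\begin{mathpar}
\inferrule{ }{\Gamma \vdash \U_i \infers \U_{i+1}} \and
\inferrule{(x:A)\in\Gamma}{\Gamma \vdash x \infers A} \and
\inferrule{\Gamma \vdash A \infers_\U \U_i \\ \Gamma,x:A \vdash B \infers_\U \U_j}
  {\Gamma \vdash \Pi x:A.B \infers \U_{\max(i,j)}} \and
\inferrule{\Gamma \vdash A \infers_\U \U_i \\ \Gamma,x:A \vdash t \infers B}
  {\Gamma \vdash \lambda x:A.t \infers \Pi x:A.B} \and
\inferrule{\Gamma \vdash t \infers_\Pi \Pi x:A.B \\ \Gamma \vdash u \checks A}
  {\Gamma \vdash t\;u \infers B[u/x]} \and
\inferrule{\Gamma \vdash t \infers T' \\ T' \equiv T}{\Gamma \vdash t \checks T} \and
\inferrule{\Gamma \vdash t \infers T \\ T \to^* T' \\ T' \text{ has head } h}
  {\Gamma \vdash t \infers_h T'}
\end{mathpar}
\caption{Bidirectional rules of \CCo{}}
\label{fig:cc}
\end{figure}

\emph{Type checking} is the problem of deciding whether $\Gamma \vdash t : T$, given $\Gamma$, $t$ and $T$. \emph{Type checking with $n$ universes} is its restriction to inputs in which only the sorts $\U_0,\dots,\U_{n-1}$ occur.

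\subparagraph{Complexity classes}
Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$. Write $\tow^n$ for the $n$-fold composite of $\tow$, and let $\pent(k)=\tow^k(1)$. With $e$ ranging over elementary functions and $m$ the length of the input, set
\[
n\text{-}\textsc{Tower} = \bigcup_e \textsc{DTime}\bigl(\tow^n(e(m))\bigr),
\qquad
\textsc{Pent} = \bigcup_e \textsc{DTime}\bigl(\pent(e(m))\bigr).
\]
Hardness always refers to many-one reductions computable in elementary time. These classes are closed under such reductions, and are pairwise distinct by the time hierarchy theorem.

\subsection{Lower bounds}

We work in the context $o:\U_0$ and omit the annotations that can be read from the types.

\subparagraph{Long iterations}
Let $\kw{Ch}_i = \Pi Y:\U_i.\,(Y\to Y)\to Y\to Y$, which has type $\U_{i+1}$, and write $\overline{k}$ for its Church numerals. Put
\[
\kw{two}_Y = \lambda (f:Y\to Y)(y:Y).\,f\,(f\,y), \qquad
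\kw{exp}_i = \lambda (k:\kw{Ch}_i)(Y:\U_i).\,k\,(Y\to Y)\,\kw{two}_Y .
\]
Then $\kw{exp}_i:\kw{Ch}_i\to\kw{Ch}_i$, and $\kw{exp}_i\,\overline{k}\equiv\overline{2^k}$ for $k\geq1$.

\begin{lemma}[Iterators]
\label{lem:iter}
Let $n,m\geq 1$, and let $A:\U_1$ be a fixed type mentioning no sort but $\U_0$. In time elementary in $n+m$, one can build a term $I:(A\to A)\to A\to A$ with $n$ universes such that $I\,f\,a\equiv f^{K}\,a$ for $K=\tow^n(m)$.
\end{lemma}

\begin{proof}
For a type $Y$, let $Y_0=Y$ and $Y_{l+1}=Y_l\to Y_l$. The term
$T(Y)=\kw{two}_{Y_{m-1}}\cdots\,\kw{two}_{Y_0}$
iterates a function on $Y$ exactly $\tow(m)$ times, and mentions only the sorts of $Y$. If $n=1$, take $I=T(A)$. Otherwise, define
\[
k_{n-1}=T(\kw{Ch}_{n-1})\;\kw{exp}_{n-1}\;\overline{1},
\qquad
k_{j-1}=k_j\;\kw{Ch}_{j-1}\;\kw{exp}_{j-1}\;\overline{1}.
\]
Then $k_j:\kw{Ch}_j$ is convertible to the numeral for $\tow^{n+1-j}(m)$, and we take $I=k_1\,A$.
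\end{proof}

\subparagraph{Counters}
The last tower comes from iterating a construction on types in $\U_0$, in the style of \cite{Mairson92,Jones01}. Let $\kw{B}=o\to o\to o$, with its two projections $\kw{tt}$ and $\kw{ff}$, which stand for the bits $1$ and $0$. The conditional is $\kw{if}(b,u,u')=\lambda x\,y.\,b\,(u\,x\,y)\,(u'\,x\,y)$.

A \emph{counter of capacity} $N\geq1$ consists of a type $X:\U_0$ and terms
\[ z:X,\qquad s,p:X\to X,\qquad q:X\to\kw{B},\qquad \nu:\kw{Ch}_0 \]
with $\nu\equiv\overline{N}$, for which there are sets $R_0,\dots,R_{N-1}$ of terms of type $X$ such that:
\begin{itemize}
\item $z\in R_0$;
\item for $i+1<N$, the term $s$ maps $R_i$ to $R_{i+1}$, and $p$ maps $R_{i+1}$ to $R_i$;
\item for $x\in R_i$, the term $q\,x$ is convertible to $\kw{tt}$ if $i=0$, and to $\kw{ff}$ otherwise.
\end{itemize}

Given a counter, let $X'=X\to\kw{B}$. A term $a:X'$ \emph{holds} the bit string $w_0\dots w_{l-1}$, where $l\leq N$, if $a\,x\equiv w_i$ for all $i<l$ and $x\in R_i$. The operations
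\[
\kw{top}\,a=a\,z,\qquad
\kw{pop}\,a=\lambda x.\,a\,(s\,x),\qquad
\kw{push}\,b\,a=\lambda x.\,\kw{if}(q\,x,\;b,\;a\,(p\,x))
\]
respectively read, remove and prepend the first bit. The result of $\kw{push}$ is truncated to length $N$.

\begin{lemma}[Exponentiating a counter]
\label{lem:counter}
There are fixed terms in the variables $X,z,s,p,q,\nu$ that turn any counter of capacity $N$ into one of capacity $2^N$.
\end{lemma}

\begin{proof}
The new type is $X'$, and $R'_i$ consists of the terms holding the $N$-bit expansion of $i$, least significant bit first. Take $z'=\lambda x.\kw{ff}$, $\nu'=\kw{exp}_0\,\nu$, and
\begin{align*}
q' &= \nu\,(X'\to\kw{B})\;\bigl(\lambda g\,a.\,\kw{if}(\kw{top}\,a,\,\kw{ff},\,g\,(\kw{pop}\,a))\bigr)\;(\lambda a.\kw{tt}),\\
s' &= \nu\,(X'\to X')\;H\;(\lambda a.a),\quad\text{where}\\
H &= \lambda g\,a.\,\kw{push}\;\kw{if}(\kw{top}\,a,\kw{ff},\kw{tt})\;
 \bigl(\lambda x.\,\kw{if}(\kw{top}\,a,\;g\,(\kw{pop}\,a)\,x,\;\kw{pop}\,a\,x)\bigr).
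\end{align*}
Define $p'$ like $s'$, exchanging the branches of the last conditional. By induction on $l\leq N$, the $l$-th iterates in $q'$, $s'$ and $p'$ respectively test for zero, increment and decrement strings of length $l$.
\end{proof}

\begin{theorem}[Hardness]
\label{thm:hard}
For $n\geq1$, type checking for \CCo{} with $n$ universes is $(n+1)$-\textsc{Tower}-hard. Without a bound on universes it is \textsc{Pent}-hard.
\end{theorem}

\begin{proof}
We pack a counter as the term $\lambda R\,h.\,h\,X\,z\,s\,p\,q\,\nu$, of type
\begin{align*}
\kw{Pack}=\Pi R:\U_0.\,\bigl(\Pi X:\U_0.\;&X\to(X\to X)\to(X\to X)\\
&\to(X\to\kw{B})\to\kw{Ch}_0\to R\bigr)\to R .
\end{align*}
This type lives in $\U_1$ and mentions only $\U_0$. By Lemma~\ref{lem:counter}, the function
\[
\kw{next}=\lambda (k:\kw{Pack})\,R\,h.\;k\,R\,(\lambda X\,z\,s\,p\,q\,\nu.\;h\,X'\,z'\,s'\,p'\,q'\,\nu')
\]
exponentiates the capacity of a packed counter. Let $\kw{base}$ pack the counter of capacity $1$ in which $X=\kw{B}$, $z=\kw{tt}$, and $s,p,q$ are identities. With $I$ from Lemma~\ref{lem:iter}, the term $I\;\kw{next}\;\kw{base}$ is convertible to a packed counter of capacity $N=\tow^{n+1}(m)$.

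Fix a deterministic Turing machine with one binary tape, whose blank is $0$. Encode its states as the projections of a type $Q=o\to\dots\to o$, so that a state selects among Booleans just as $\kw{if}$ does. Represent the tape by two terms of type $X'$: $a$ for the cells to the left of the head, and $a'$ for the others. Define
\[
\kw{go}=\nu\,(Q\to X'\to X'\to\kw{B})\;(\lambda g\,k\,a\,a'.\,u)\;(\lambda k\,a\,a'.\,\kw{ff}).
\]
Here $u$ returns the answer of the machine if $k$ is a halting state. Otherwise it selects the transition according to $k$ and $\kw{top}\,a'$. For a transition that writes $b$ and enters state $k'$, it returns
\[
g\,k'\,(\kw{push}\,b\,a)\,(\kw{pop}\,a')
\qquad\text{or}\qquad
g\,k'\,(\kw{pop}\,a)\,\bigl(\kw{push}\,(\kw{top}\,a)\,(\kw{push}\,b\,(\kw{pop}\,a'))\bigr),
\]
according to whether the head moves right or left. Suppose that $a$ and $a'$ each hold the first $l\leq N$ cells of their half of the tape. By induction on $l$, the $l$-th iterate returns $\kw{tt}$ if the machine accepts in fewer than $l$ steps, and $\kw{ff}$ otherwise.

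Let $k_0$ be the initial state, let $a_w$ be obtained by pushing the input $w$ on $z'$, and put
\[
M=I\;\kw{next}\;\kw{base}\;\kw{B}\;(\lambda X\,z\,s\,p\,q\,\nu.\;\kw{go}\,k_0\,z'\,a_w).
\]
The judgement $o:\U_0,\,F:\kw{B}\to\U_0,\,y:F\,\kw{tt}\vdash y:F\,M$ has $n$ universes. It holds exactly when $M\equiv\kw{tt}$, that is, when $w$ is accepted in fewer than $\tow^{n+1}(m)$ steps.

Our choice of machine model costs only a recoding of the input and a polynomial slowdown. For the first claim we can therefore take $m=e(|w|)$ for a suitable elementary $e$. For the second, we take $m=1$ and $n=e(|w|)$.
\end{proof}

\section{From \CCo{} to \CICm{}}
\label{sec:cic}

\subsection{Cumulativity and inductive types}

The system \CICm{} adds the term formers and rules of Figure~\ref{fig:ind}, where $x.t$ binds $x$ in $t$. In a case analysis, $s$ is the \emph{scrutinee} and $P$ the \emph{motive}, whose universe is unrestricted. Reduction is extended with
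\begin{align*}
\kw{case}_\Sigma((a,b)_{A,x.B},\,z.P,\,x.y.t)&\to t[a/x,b/y], &
\kw{case}_\N(0,\,z.P,\,t,\,x.t')&\to t,\\
\kw{case}_{\kw{Id}}(\kw{refl}(A,a),\,x.z.P,\,t)&\to t, &
\kw{case}_\N(\kw{S}(a),\,z.P,\,t,\,x.t')&\to t'[a/x].
\end{align*}
There is no $\eta$-rule. \emph{Cumulativity} $\preceq$ is the least preorder that contains conversion, satisfies $\U_i\preceq\U_{i+1}$, and satisfies $\Pi x:A.B\preceq\Pi x:A.B'$ whenever $B\preceq B'$. It replaces conversion in the checking rule and in the undirected conversion rule.

\begin{figure}[ht]
\small
\begin{mathpar}
\inferrule{\vdash A \infers_\U \U_i \\ x:A \vdash B \infers_\U \U_j}
  {\vdash \Sigma x:A.B \infers \U_{\max(i,j)}} \and
\inferrule{\vdash A \infers_\U \U_i \\ x:A \vdash B \infers_\U \U_j \\ \vdash a \checks A \\ \vdash b \checks B[a/x]}
  {\vdash (a,b)_{A,x.B} \infers \Sigma x:A.B} \and
\inferrule{\vdash s \infers_\Sigma \Sigma x:A.B \\ z:\Sigma x:A.B \vdash P \infers_\U \U_i \\
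  x:A,\,y:B \vdash t \checks P[(x,y)_{A,x.B}/z]}
  {\vdash \kw{case}_\Sigma(s,\,z.P,\,x.y.t) \infers P[s/z]} \\
\inferrule{ }{\vdash \N \infers \U_0} \and
\inferrule{ }{\vdash 0 \infers \N} \and
\inferrule{\vdash a \checks \N}{\vdash \kw{S}(a) \infers \N} \and
\inferrule{\vdash s \infers_\N \N \\ z:\N \vdash P \infers_\U \U_i \\ \vdash t \checks P[0/z] \\
  x:\N \vdash t' \checks P[\kw{S}(x)/z]}
  {\vdash \kw{case}_\N(s,\,z.P,\,t,\,x.t') \infers P[s/z]} \\
\inferrule{\vdash A \infers_\U \U_i \\ \vdash a \checks A \\ \vdash b \checks A}
  {\vdash \kw{Id}(A,a,b) \infers \U_i} \and
\inferrule{\vdash A \infers_\U \U_i \\ \vdash a \checks A}
  {\vdash \kw{refl}(A,a) \infers \kw{Id}(A,a,a)} \and
\inferrule{\vdash s \infers_{\kw{Id}} \kw{Id}(A,a,b) \\ x:A,\,z:\kw{Id}(A,a,x) \vdash P \infers_\U \U_i \\
  \vdash t \checks P[a/x,\kw{refl}(A,a)/z]}
  {\vdash \kw{case}_{\kw{Id}}(s,\,x.z.P,\,t) \infers P[b/x,s/z]}
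\end{mathpar}
\caption{Inductive types of \CICm{} (the common context $\Gamma$ is omitted)}
\label{fig:ind}
\end{figure}

We take the standard syntactic metatheory as known. See \cite{Luo94,Sozeau20} for the first three items below, and \cite{LB21} for the others. None of them depends on normalisation, and they hold equally for \CCo{}, with or without cumulativity.

\begin{proposition}[Properties of \CICm{}]
\label{prop:meta}
\leavevmode
\begin{description}
\item[Confluence] Convertible terms have a common reduct.
\item[Stability] Typing is preserved by weakening, by well-typed substitution, by conversion between well-formed contexts, and by reduction of the subject.
\item[Validity] If $\Gamma\vdash t:T$, then $\Gamma\vdash T:\U_i$ for some $i$.
\item[Correctness] In a well-formed context, $t\infers T$ and $t\infers_h T$ imply $t:T$. So does $t\checks T$ if $T$ is well-formed.
\item[Completeness] If $\Gamma\vdash t:T$, then $\Gamma\vdash t\infers T'$ for some $T'\preceq T$.
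\item[Uniqueness] In a well-formed context, all types inferred for a term are convertible.
\end{description}
\end{proposition}

By \emph{inversion} we mean the direct consequences of the last three items. If a term has two types and one is convertible to a sort, then so is the other. If one is convertible to a product, then so is the other, with the same domain. The possible types of a term also determine those of its immediate subterms. In particular, if $\Pi x:A.B$ or $\Sigma x:A.B$ has type $\U_i$, then so do $A$ and $B$. If $\kw{Id}(A,a,b):\U_i$ then $A:\U_i$, and if $\U_j:\U_i$ then $j<i$.

\subsection{A subformula property}

\subparagraph{Values}
A \emph{value} over a context is a well-typed term taken up to conversion. We do not assume that it has a normal form. We write $v:C$ if some representative of $v$ has type $C$, and call $v$ a \emph{type} if $v:\U_i$ for some $i$. Two representatives have a common reduct, which has all their types, so inversion applies to values.

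A term is \emph{canonical} if it is not a variable, an application or a case analysis. A value is canonical if it has a canonical representative, and \emph{neutral} otherwise. By confluence, a canonical value determines its head, and its immediate subterms up to conversion. For the same reason variables are neutral, and so are applications of neutral values and case analyses on them.

\begin{definition}[Decomposition]
\label{def:dot}
Let $v$ be a value, and let $f$ be a value or one of three \emph{selectors} $\kw{dom}$, $\kw{fst}$, $\kw{snd}$. The value $v\cdot f$ is defined in the following cases only.
\begin{itemize}
\item If $v:\Pi x:A.B$ and $u:A$, then $v\cdot u=v\;u$.
\item If $v$ is $\Pi x:A.B$ or $\Sigma x:A.B$, then $v\cdot\kw{dom}=A$, and $v\cdot u=B[u/x]$ for $u:A$.
\item If $v=\kw{Id}(A,a,b)$, then $v\cdot\kw{dom}=A$, $v\cdot\kw{fst}=a$ and $v\cdot\kw{snd}=b$.
\item If $v=(a,b)_{A,x.B}$, then $v\cdot\kw{fst}=a$ and $v\cdot\kw{snd}=b$.
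\item If $v=\kw{S}(a)$, then $v\cdot\kw{fst}=a$.
\end{itemize}
For a list $\pi=f_1\dots f_l$, we write $v\cdot\pi$ for $(v\cdot f_1)\cdots f_l$.
\end{definition}

The cases are disjoint by inversion, and are stable under well-typed substitution. The second and third describe what the bidirectional rules do with the output of constrained inference.

\subparagraph{Levels and heights}
It is convenient to extend a given context $\Gamma$ to an infinite context $\Omega$ in which every well-formed type has infinitely many variables. Such an $\Omega$ is obtained by dovetailing, and typing in $\Omega$ means typing in a finite prefix. The following notions concern values over $\Omega$.

The \emph{level} $\lev(C)$ of a type $C$ is the least $i$ such that $C:\U_i$. Thus $\lev(\U_i)=i+1$. The \emph{components} of $\Pi x:A.B$ or $\Sigma x:A.B$ are $A$ and all the $B[u/x]$ with $u:A$. By inversion, passing to a component does not increase the level.

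The \emph{height} $\hgt(C)$ is the supremum of the numbers $h$ for which there is a chain $C=C_0,\dots,C_h$ of types of level $\lev(C)$, each a component of the one before. At this stage it might be infinite.

Finally, write $A\sqsubset C$ if $\lev(A)<\lev(C)$, or if $A$ is reached from $C$ by passing to a component one or more times. This relation is transitive. If $A\sqsubset C$, then either $\lev(A)<\lev(C)$, or the levels are equal and $\hgt(A)+1\leq\hgt(C)$.

\begin{lemma}[Subformula property]
\label{lem:sub}
Suppose that $v:C$ and that $w=v\cdot\pi$ is defined.
\begin{enumerate}
\item If $w$ is a type, then $\lev(w)<\lev(C)$.
\item If $w$ is $\lambda x:A.t$, $\Pi x:A.B$ or $\Sigma x:A.B$, then $A\sqsubset C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $w$ has a type $C'$ with $C'=C$ or $C'\sqsubset C$. By transitivity it suffices to consider one decomposition. If it is an ordinary application, then $C$ is a product with the right domain, and one of its components is a type of $w$. If $v$ is a pair, then $C$ is a sum, and the same holds. If $v$ is a successor, then $C=\N$ and $w:\N$. In the remaining cases $v$ is a type and $C=\U_i$. Then $w$ either has type $\U_i$, or is an endpoint of an identity type and so has a type of level at most $i$.

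Now if $w$ is a type, then $C'=\U_i$ for some $i$, and $\lev(w)\leq i<\lev(C')\leq\lev(C)$. This proves the first claim. It also proves the second for products and sums, since $\lev(A)\leq\lev(w)$. If $w=\lambda x:A.t$, then $A$ is a component of $C'$.
\end{proof}

\section{Bounding computation}
\label{sec:bound}

\subsection{Codes and runs}

The types met during bidirectional typing can be very large. They nevertheless have short descriptions once decomposition is allowed as an operation, and we bound normalisation in terms of such descriptions.

\begin{definition}[Code]
A \emph{code} is a finite tree in which each node $c$ is labelled by a well-formed context $\Delta_c$ and a value $|c|$ over $\Delta_c$. Each node is of one of four kinds.
\begin{description}
\item[Variable] It is a leaf marked with a variable $x$ of $\Delta_c$, and $|c|=x$.
\item[Application] It has two children in the same context, and $|c|=|c_1|\cdot|c_2|$.
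\item[Selection] It is marked with a selector $f$, it has one child in the same context, and $|c|=|c_1|\cdot f$.
\item[Operator] It is marked with any other term former. The value $|c|$ has a well-typed representative with that head, whose immediate subterms represent the values of the children. The context of a child extends $\Delta_c$ as the typing rule prescribes.
\end{description}
The code \emph{denotes} the value at its root. Its \emph{depth} is the greatest number of edges on a branch. It has \emph{level at most $n$} if the domain of each of its $\lambda$, $\Pi$ and $\Sigma$ nodes has type $\U_n$.
\end{definition}

The syntax tree of a well-typed term is a code for it. The \emph{operand} of an application node is its second child, and that of a case node is its scrutinee. Operator nodes other than case nodes are called canonical.

For the rest of this section, fix a code of depth $d$ and level at most $n$, and let $\Omega$ extend the context of its root.

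\subparagraph{The machine}
We use a non-deterministic variant of Krivine's machine \cite{Krivine07}. A \emph{run} is a finite sequence of states $(c_k,e_k,\pi_k)$, indexed by \emph{times} $k=0,1,\dots$
\begin{itemize}
\item $c_k$ is a node of the code.
\item The \emph{environment} $e_k$ is a well-typed substitution of values over $\Omega$ for the variables of $\Delta_{c_k}$. Some of these variables also carry a \emph{link} to an earlier time.
\item The \emph{stack} $\pi_k$ is a list of \emph{frames}, written top first. A frame is a selector or an earlier time $p$. In the latter case it stands for the value of the operand of $c_p$ under $e_p$.
\end{itemize}
Write $v_k$ for the value $|c_k|$ under $e_k$, and call $v_k\cdot\pi_k$ the \emph{result} at time $k$.

A run starts at the root, with the identity environment, no links, and an empty stack. The state at time $k+1$ arises from that at time $k$ by one of the moves below. Whatever a move does not mention is left unchanged. There are five \emph{evaluation moves}.
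\begin{description}
\item[Push] At an application node, go to the first child and push $k$. At a selection node, go to the child and push the selector.
\item[Bind] At a $\lambda$, $\Pi$ or $\Sigma$ node with a time $p$ on top of the stack, pop it and go to the body. The bound variable receives the value of that frame, and a link to $p$.
\item[Select] At a canonical node with a selector on top of the stack, pop it and go to the child it designates in Definition~\ref{def:dot}.
\item[Branch] At a case node whose scrutinee has a canonical value $v$ under $e_k$, go to the corresponding branch. The first and second pattern variables, if present, receive $v\cdot\kw{fst}$ and $v\cdot\kw{snd}$, and links to $k$.
\item[Lookup] At a variable linked to $p$, go to the operand of $c_p$, with environment $e_p$. For a pattern variable, also push its selector.
\end{description}
There are also two \emph{exploration moves}, both of which empty the stack.
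\begin{description}
\item[Descend] At an operator node, go to any child. The new variables receive any values of the right types, and no links.
\item[Jump] Choose a time $p$ on the stack, and go to the operand of $c_p$, with environment $e_p$.
\end{description}

Note that Branch does not evaluate the scrutinee. It consults its value as an oracle, and the scrutinee is entered only if a pattern variable is looked up later. This keeps computations in low universes from lengthening those in high ones. The oracle is removed in Section~\ref{sec:norm}.

\begin{lemma}[Soundness and progress]
\label{lem:machine}
\leavevmode
\begin{enumerate}
\item All moves keep the environment well-typed and the result defined.
\item If an evaluation move turns a stack $\rho\,\pi$ into $\rho'\,\pi$ without touching $\pi$, then $v_k\cdot\rho=v_{k+1}\cdot\rho'$. In particular, it preserves the result.
\item If no evaluation move applies, then $c_k$ is a canonical node and the stack is empty, or $c_k$ is an unlinked variable, or $c_k$ is a case node with a neutral scrutinee.
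\item If $v_k$ is neutral, then the result is an ordinary application $v_k\,u_1\cdots u_l$ to the frames, and is neutral.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the first two items together, by induction on the run. For Push, they follow from the definition of codes. For Bind, let $u$ be the value of the top frame. As $v_k\cdot u$ is defined, $u$ belongs to the domain of the binder, and $v_k\cdot u$ is the instantiated body. Select follows Definition~\ref{def:dot}. For Branch, inversion shows that the scrutinee is a constructor of the right type with well-typed arguments, and $v_k=v_{k+1}$ by reduction. For Lookup, a variable linked to $p$ has by construction the value of the operand of $c_p$ under $e_p$, or the selected part of that value. Exploration moves leave an empty stack, so their result is defined.

For the third item, the only case to check is a canonical node with a top frame $f$. Since $v_k\cdot f$ is defined, and a canonical value of product type is an abstraction, Bind or Select applies. The last item holds because only the first case of Definition~\ref{def:dot} applies to a neutral value.
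\end{proof}

\subsection{One exponential per rank}

A link created by Bind has \emph{rank} $(\lev(A),\hgt(A))$, where $A$ is the domain of the binder under the current environment, that is, the type of the variable. A link created by Branch has rank $\top$. A Lookup has the rank of the link it follows, and a Jump has rank $\bot$. Pairs are ordered lexicographically, with $\bot$ below and $\top$ above all of them.

\begin{lemma}[Ranks decrease]
\label{lem:decrease}
Suppose that the Bind move at time $q$ pops the frame $p$, and creates a link of rank $r$ with finite height. Then all moves between times $p$ and $q$ are evaluation moves, and every Lookup among them has rank greater than $r$.
\end{lemma}

\begin{proof}
The frame $p$ is pushed only once and stays on the stack until time $q$, so no exploration move occurs in between. Consider a Lookup at a time $k$ with $p<k<q$. We may assume that its rank is not $\top$, so it is $(\lev(C),\hgt(C))$, where $C$ is the type of the variable and $v_k:C$. Let $\rho$ be the part of $\pi_k$ above $p$. Lemma~\ref{lem:machine} gives $v_k\cdot\rho=v_q$. By Lemma~\ref{lem:sub}, the domain $A$ of $v_q$ satisfies $A\sqsubset C$. Since $\hgt(A)$ is finite, the rank of the Lookup exceeds $r$.
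\end{proof}

\begin{definition}[Views]
Fix a run and an upward closed set $W$ of ranks. A \emph{$W$-cut} is a Lookup or Jump whose rank is not in $W$. If the move at time $k$ is a $W$-cut going to the operand of $c_p$ with environment $e_p$, the \emph{$W$-parent} of $k+1$ is $p$. Otherwise it is $k$.

The \emph{$W$-view} of a time is a binary word. It is empty at time $0$. At time $k+1$ it is the view of the parent, followed by $1$ if the move at time $k$ is a $W$-cut and by $0$ otherwise. We write $\delta(W)$ for $2$ plus the greatest length of a $W$-view in the run.
\end{definition}

If $W$ is empty, the parent of a time sits at the parent of its node in the code, so $\delta(\emptyset)\leq d+2$. If $W$ contains all ranks, $\delta(W)$ is $2$ plus the number of moves. The next lemma lets us pass from one extreme to the other.

\begin{lemma}[One rank]
\label{lem:rank}
Let $r$ be a rank, and consider a run in which no link of rank at least $r$ has infinite height. Then $\delta({\geq}\,r)\leq 2^{\delta({>}\,r)}$.
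\end{lemma}

\begin{proof}
In this proof, cuts, parents and views refer to the set $W$ of ranks greater than $r$, unless otherwise stated. Each time counts among its own ancestors. We first show:
\begin{quote}
$(\ast)$\quad If $e_k$ contains a link to $p$ of rank at least $r$, then $p+1$ is an ancestor of $k$.
\end{quote}
The proof is by strong induction on time. There are no links at time $0$. Consider the move at time $k$.

Suppose first that it is neither a Lookup nor a Jump. The parent of $k+1$ is $k$, so only new links need attention. Branch creates links to $p=k$, for which the claim is immediate. If Bind creates a link to $p$ of rank at least $r$, then by Lemma~\ref{lem:decrease} no move since time $p$ is a cut. Hence $p+1$ is an ancestor of $k+1$.

Otherwise the move restores some environment $e_p$. By the induction hypothesis at time $p$, it is enough to show that $p$ is an ancestor of $k+1$. If the move is a cut, then $p$ is the parent of $k+1$. If not, it is a Lookup of rank greater than $r$, because $\bot\notin W$. Then $(\ast)$ at time $k$ makes $p+1$ an ancestor of $k$. The move at time $p$ is a Push or a Branch, so $p$ is the parent of $p+1$. This proves $(\ast)$.

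Now order binary words lexicographically, each word preceding its proper extensions. We claim that the view of a time $k+1$ is strictly greater than the view of its $({\geq}\,r)$-parent. Unless the move at time $k$ has rank exactly $r$, the two notions of parent agree, and the view is a proper extension.

If the move has rank $r$, and restores $e_p$, then the $({\geq}\,r)$-parent is $k$, while $\view(k+1)=\view(p)\,1$. Moreover $p+1$ is an ancestor of $k$. For a Lookup, this is $(\ast)$. For a Jump, we have $r=\bot$, so the only cuts are Jumps, and none has occurred since time $p$ because the frame $p$ is still on the stack. Thus $\view(k)$ begins with $\view(p+1)=\view(p)\,0$, and the claim follows.

The times on a chain of $({\geq}\,r)$-parents therefore have distinct views. There are $2^{\delta(W)-1}-1$ binary words of length at most $\delta(W)-2$, which gives the bound.
\end{proof}

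\subsection{One tower per level}

It remains to bound the heights that occur. We do so by letting the machine explore the types themselves. Since components involve arbitrary instances of a codomain, we must allow arbitrary values, but only at low levels.

A \emph{$j$-run} is a run in which every variable introduced by Descend either has a type of level less than $j$, or receives a variable of $\Omega$ as its value. A $j$-run is also an $i$-run for every $i\geq j$. Let $W_j$ be the set of ranks at least $(j,0)$, and define
\[
D_{n+1}=2^{d+2},\qquad D_j=\tow(2D_{j+1})\quad(0\leq j\leq n).
\]

\begin{proposition}[Bound on runs]
\label{prop:runs}
For $0\leq j\leq n+1$, every $j$-run satisfies $\delta(W_j)\leq D_j$. Every $0$-run has at most $2^{D_0}$ moves.
\end{proposition}

\begin{proof}
We use downward induction on $j$. As the code has level at most $n$, the only rank of $W_{n+1}$ that can occur is $\top$. The case $j=n+1$ therefore follows from $\delta(\emptyset)\leq d+2$ and Lemma~\ref{lem:rank}. Now let $j\leq n$, and consider a $j$-run.

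\emph{Heights.} Suppose that a Bind move has a domain $A$ of level $i$, with $j\leq i\leq n$. We show that $\hgt(A)<D_{i+1}$.

Let $A=C_0,\dots,C_h$ be a chain of components of level $i$. Stop the run just before this Bind, and Descend to the domain instead. We obtain an $(i+1)$-run with result $C_0$. We extend it to reach the results $C_1,\dots,C_h$ in turn, so that it remains an $(i+1)$-run and no added move is a $W_{i+1}$-cut.

Assume that the current result is $C_l$ with $l<h$, so that it is a product or a sum. Perform evaluation moves for as long as possible. They preserve the result. Whenever the node is a variable, say of type $C$, the type $C_l$ is obtained by decomposing a value of type $C$. Lemma~\ref{lem:sub} then gives
\begin{equation}
\label{eq:high}
\lev(C)>\lev(C_l)=i .
\end{equation}
So every Lookup has its rank in $W_{i+1}$, and every move lengthens the $W_{i+1}$-view. By the induction hypothesis for $i+1$, evaluation must stop.

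It cannot stop at a neutral value, since the result would be neutral by Lemma~\ref{lem:machine}. This excludes a case node with a neutral scrutinee. It also excludes an unlinked variable: by \eqref{eq:high} and the definition of $(i+1)$-runs, its value would be a variable of $\Omega$. Hence evaluation stops with an empty stack, at a $\Pi$ or $\Sigma$ node of value $C_l$.

If $C_{l+1}$ is the domain of $C_l$, Descend to the domain. If it is the codomain instantiated at $u$, Descend to the body with value $u$. This is allowed in an $(i+1)$-run, because the domain has level at most $i$. In both cases the new result is $C_{l+1}$.

The final $W_{i+1}$-view has length at least $h$. The induction hypothesis gives $h+2\leq D_{i+1}$, and so $\hgt(A)<D_{i+1}$.

\emph{Views.} We return to the given $j$-run. We have shown that no link with rank in $W_j$ has infinite height, and that at most $D_{j+1}$ ranks of the form $(j,h)$ occur. The run is also a $(j+1)$-run, so $\delta(W_{j+1})\leq D_{j+1}\leq\tow(D_{j+1})$. Applying Lemma~\ref{lem:rank} to each of these ranks, in decreasing order, yields $\delta(W_j)\leq\tow(2D_{j+1})=D_j$.

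For a $0$-run, one more application with $r=\bot$ bounds the number of moves.
\end{proof}

\subsection{Normalisation}
\label{sec:norm}

\begin{theorem}[Quantitative normalisation]
\label{thm:norm}
The value denoted by a code of depth $d$ and level at most $n$ has a normal form with at most $\tow^{n+1}(2^{d+5})$ nodes. This normal form can be computed from the code stripped of its contexts and values, in time polynomial in that bound and in the size of the stripped code.
\end{theorem}

\begin{proof}
We describe a recursive procedure that, given a $0$-run, returns a normal term convertible to its last result. Each recursive call extends the run by one move.

At a case node, the procedure first calls itself on the scrutinee, by a Descend move. By confluence, the head of the answer tells whether the scrutinee is canonical, and if so which branch to take. This implements the oracle.

Then, at any node, if an evaluation move applies, the procedure makes it and calls itself. This is correct by Lemma~\ref{lem:machine}.

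If none applies, the same lemma leaves two possibilities, since unlinked variables in a $0$-run have variables as values. Either the node is canonical and the stack is empty, or the result is a variable or a blocked case analysis, applied to the frames. The procedure normalises the children of the node by Descend moves, with fresh variables of $\Omega$ for the bound variables, and normalises the frames by Jump moves. It rebuilds the head from the former and applies it to the latter. The term so obtained is normal and convertible to the result.

The procedure only handles nodes, links, stacks and names of fresh variables, so it does not need the values. It terminates by Proposition~\ref{prop:runs}. For the bound, note that $4\tow(2x)\leq\tow(4x)$ for $x\geq1$, whence $4D_0\leq\tow^{n+1}(2^{d+4})$. Since $2^{\tow^{n+1}(x)}\leq\tow^{n+1}(x+1)$, every $0$-run has at most
\[ L=\tow^{n+1}(2^{d+4}+1) \]
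moves. The tree of calls has depth at most $L$ and branching at most $L+5$. The output has at most twice as many nodes as this tree, and
\[ 2\,(L+5)^{L+1}\leq 2^{2^{L}}\leq\tow^{n+1}(2^{d+5}). \]
The work done in each call is polynomial in these quantities.
\end{proof}

\section{Back to typing}
\label{sec:typing}

\subsection{The bidirectional algorithm}

We first relate the level of codes to the universes that occur in the input. Given $n$, call a term or context \emph{small} if only $\U_0,\dots,\U_{n-1}$ occur in it.

\begin{lemma}[Small terms]
\label{lem:small}
In a derivation of $\Gamma\vdash t\infers T$ with $\Gamma$ and $t$ small, all contexts are small. A small well-formed type in a small context has type $\U_n$.
\end{lemma}

\begin{proof}
Call a term \emph{almost small} if it is small or has the form $\Pi x_1:A_1\dots\Pi x_l:A_l.\,\U_n$, with $l\geq0$ and all $A_i$ small. This class is closed under reduction and under substitution of small terms. Induction on the rules shows that contexts stay small and inferred types are almost small. For case analyses, one uses that an almost small sum or identity type is small. A small type therefore infers an almost small sort, which is at most $\U_n$. Correctness and cumulativity conclude.
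\end{proof}

In particular, the syntax tree of a small term, well-typed in a small context, is a code of level at most $n$. But we cannot simply apply Theorem~\ref{thm:norm} afresh to each inferred type, as every nested application would then add further towers. Instead we keep types as codes, and use normal forms only for tests.

\begin{theorem}[Complexity of typing]
\label{thm:main}
Consider \CICm{}, or \CCo{} with or without cumulativity. For each $n\geq1$, type checking with $n$ universes is $(n+1)$-\textsc{Tower}-complete. Without a bound on universes, type checking is \textsc{Pent}-complete.
\end{theorem}

\begin{proof}
The judgement built for Theorem~\ref{thm:hard} holds in any of these systems exactly when $M\equiv\kw{tt}$, so the lower bounds apply to all of them.

For the upper bounds, consider an input $\Gamma,t,T$ of length $m$ with $n$ universes. We verify the declarations of $\Gamma$ from left to right, then that $T$ is a type, and finally that $t\checks T$, by following the bidirectional rules. Proposition~\ref{prop:meta} shows that this decides the judgement, and that types only matter up to conversion. We represent all types, including those in the context, by stripped codes.

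For constrained inference, we normalise the code and read the head of the normal form. For checking, we normalise both codes and compare the normal forms, on which $\equiv$ and $\preceq$ are simple syntactic tests. The code $\tau(t)$ for the type inferred by $t$, and the codes needed for the premises, are built as follows.
\begin{itemize}
\item A variable takes its code from the context. A sort or a type former infers a leaf $\U_i$.
\item For an abstraction, $\tau(\lambda x:A.t)=\Pi x:A.\,\tau(t)$.
\item For $t\;u$, the argument is checked against $\tau(t)\cdot\kw{dom}$, and $\tau(t\;u)=\tau(t)\cdot u$.
\item For a constructor, the types in Figure~\ref{fig:ind} are built from subterms of the input. The instance $B[a/x]$ is coded by $(\Sigma x:A.B)\cdot a$.
\item For a case analysis on $s$, let $c=\tau(s)$. If $c$ denotes $\Sigma x:A.B$, then $A$ and $B$ are coded by $c\cdot\kw{dom}$ and $c\cdot x$. If it denotes $\kw{Id}(A,a,b)$, then $A$, $a$ and $b$ are coded by its three selections. This provides codes for the types of all bound variables. Let $Q$ be the product of the motive $P$ over its bound variables. Each instance of $P$ in the rule is coded by applying $Q$ to codes for the substituted terms.
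\end{itemize}

Each code is formed only after the premises that make it well-typed have succeeded. So we only ever normalise valid codes, even if the input is ill-typed. The domains of their binders are types of variables in the derivation, so by Lemma~\ref{lem:small} they have level at most $n$.

Each rule adds a bounded number of nodes on top of subterms of the input and earlier codes. There are $O(m)$ rule applications, so all codes have depth $O(m)$ and size $2^{O(m)}$. By Theorem~\ref{thm:norm}, the $O(m)$ normalisations take total time $\tow^{n+1}(2^{O(m)})$.

This proves membership for fixed $n$. In general $n\leq 2^m$, even if levels are written in binary, and $\tow^{n+1}(x)\leq\pent(n+1+x)$. The time is then at most $\pent(2^{O(m)})$.
\end{proof}

\subsection{Beyond complexity}

Church numerals in $\kw{Ch}_i$ iterate functions on types in $\U_i$, but $\kw{Ch}_i$ itself lies one universe higher. One might hope that dependency, identity types and large elimination allow a better encoding, without that gap. The bound rules this out.

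\begin{corollary}[Iteration is not definable]
\label{cor:nat}
Let $C=(\N\to\N)\to\N\to\N$. In \CICm{}, there is no closed type $N$ with closed terms $z:N$ and $s:N\to N$ such that, for both $Y=N$ and $Y=C$, there are a closed term $\kw{it}_Y:Y\to(Y\to Y)\to N\to Y$ and closed proofs of
\[
\Pi\,y\,f.\;\kw{Id}(Y,\;\kw{it}_Y\,y\,f\,z,\;y)
\qquad\text{and}\qquad
\Pi\,y\,f\,k.\;\kw{Id}\bigl(Y,\;\kw{it}_Y\,y\,f\,(s\,k),\;f\,(\kw{it}_Y\,y\,f\,k)\bigr).
\]
\end{corollary}

\begin{proof}
Suppose that these data exist, and that they mention only the first $n$ universes. Closed well-typed normal terms are canonical, by inversion. By Theorem~\ref{thm:norm}, a closed proof of an identity thus reduces to $\kw{refl}$. Hence all closed instances of the two equations are conversions.

Write $\widehat{k}$ for $s^k\,z$, and define $f_0=\kw{it}_N\,z\,(\lambda y.\,s\,(s\,y))$ and $f_{l+1}=\kw{it}_N\,\widehat{1}\,f_l$. On the terms $\widehat{k}$, the functions $f_0,f_1,f_2,f_3$ compute $2k$, $2^k$, $\tow(k)$ and $\pent(k)$. Therefore
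\[
\kw{it}_C\;(\lambda f\,x.\,x)\;(\lambda c\,f\,x.\,f\,(c\,f\,x))\;(f_3\,\widehat{k})
\]
has the normal form $\lambda f\,x.\,f^{\pent(k)}\,x$. This term has depth $k+O(1)$ and $n$ universes, so Theorem~\ref{thm:norm} gives $\pent(k)\leq\tow^{n+1}(2^{k+O(1)})$. This is false for large $k$, because $\pent(k)=\tow^{n+1}(\pent(k-n-1))$.
\end{proof}

In the same way, a numerical function represented by a closed term of type $\kw{Ch}_i\to\kw{Ch}_j$ is computable in time $\tow^{n+1}(2^{k+O(1)})$ on input $k$, for some fixed $n$. It therefore belongs to $\mathcal{E}^4$, just as it would without dependent types.

\section{Related work}
\label{sec:related}

\subsection{Complexity of conversion}

Statman \cite{Statman79} showed that simply typed conversion is not elementary, and Mairson \cite{Mairson92} simplified the proof. The problem is complete for the class \textsc{Tower} of Schmitz \cite{Schmitz16,Nguyen23}, which is our $1$-\textsc{Tower}. Pentation corresponds to the next class, $\mathbf{F}_4$, of his hierarchy.

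The closest result to ours is Leivant's \cite{Leivant91}. He proved that finitely stratified polymorphism represents exactly the functions of $\mathcal{E}^4$, and that its conversion problem lies outside that class. The idea of gaining a tower by descending one level, used in Lemma~\ref{lem:iter}, comes from there. Our counters follow those of Jones \cite{Jones01}. What we add on this side is the combination that reaches $n+1$ towers with $n$ universes. The main novelty is the matching upper bound, in a system where types are computed from terms.

\subsection{Predicativity}

Luo \cite{Luo94} measures the types of the Extended Calculus of Constructions by a level and a degree, in order to prove a quasi-normalisation theorem from the highest universe downwards. Our ranks are modelled on these. His calculus has no large elimination, so a term of low level cannot affect the shape of a type of high level. We instead define heights over all instances, and bound them by running the machine.

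On the logical side, Burgess and Hazen \cite{BH98} showed that ramified type theory with an axiom of infinity yields only a weak arithmetic. Corollary~\ref{cor:nat} is a computational statement in the same spirit for dependent types.

\subsection{Views and codes}

That each rank of redexes costs one exponential is classical for simple types \cite{Schwichtenberg82,Beckmann01}. Views come from game semantics \cite{Coquand95,HO00}, and were related to abstract machines in \cite{DHR96}. Clairambault \cite{Clairambault15} bounds the length of interactions from the size of views. Lemma~\ref{lem:rank} is an argument of this family. Its useful feature here is that it concerns a single run, so that branches which are not taken never have to be transformed or typed.

Applying a product to an argument goes back to de Bruijn's Automath, and was used to compute types in \cite{KN96}. Codes extend this device to the other forms of the constrained inference of \cite{LB21}.

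\section{Conclusion}

We have located type checking for \CCo{} and \CICm{} exactly: with $n\geq1$ universes it takes $n+1$ towers, and with the whole hierarchy it takes pentation. The lower bounds need only products and universes. The upper bounds survive cumulativity, dependent sums, identity types and large elimination. They cannot survive recursion on $\N$ or an impredicative sort, since each of these defines the Ackermann function.

Several questions remain. Our bound concerns one evaluation procedure, and we have not bounded arbitrary reduction sequences. We have also not treated $\eta$-rules, universe polymorphism, or general inductive families with pattern matching but no fixpoints. For the latter, non-uniform parameters would call for a finer notion of height. Finally, our proof uses no reducibility predicates, which suggests looking for the weakest arithmetic that proves normalisation of \CICm{}.

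\end{document}
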